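\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\val}{val}

\title{Extreme masses of quasi-copulas on every box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\subjclass[2020]{Primary 62H05; Secondary 60E05, 26B35, 05D05.}
\keywords{mass distribution, $d$-quasi-copula, volume, best-possible bounds, transportation problem}

\begin{abstract}
Open Problem 5 of the ``Hitchhiker's Guide'' to quasi-copulas asks how much positive or negative mass a box can carry, and which boxes carry the most. Omladi\v c, Vuk and Zalar found the two extreme values in every dimension, with the box free to vary, and a cube attaining each. We find the exact range of the mass of each prescribed box, in every dimension. It is given by a greedy procedure on Pascal's triangle with $O(d^2)$ steps. As an application we list all boxes of globally extreme mass. With a single exception in dimension three, there is exactly one such box for each dimension and each sign.
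\end{abstract}

\maketitle

\section{Introduction}

A copula assigns to each box in $[0,1]^d$ a probability. Pointwise infima and suprema of copulas belong to the larger class of quasi-copulas, introduced by Alsina, Nelsen and Schweizer \cite{ANS}, and for these the same inclusion--exclusion formula can return a number far outside $[0,1]$. The survey of Arias-Garc\'ia, Mesiar and De Baets asks for the extreme values of this number and for a description of the boxes that attain them \cite[Open Problem 5]{Guide}.

The question was answered for $d=2$ by Nelsen et al.\ \cite{NQRU} in 2002, for $d=3$ by De Baets et al.\ \cite{DDU} in 2007, and for $d=4$ by \'Ubeda-Flores \cite{UF} in 2023. Bel\v sak et al.\ \cite{BOVZ} computed the extreme values up to $d=17$. The work closest to ours is that of Omladi\v c, Vuk and Zalar \cite{OVZ}, who obtained these values for all $d$. Their sequel \cite{OVZk} concerns the global extremes in the subclasses of $k$-increasing quasi-copulas.

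The method of \cite{OVZ} averages a linear program with more than $2^d$ variables over the permutations of the coordinates. This replaces the box by a cube. It therefore does not give the extreme masses of a box with different sides, and it does not exclude such boxes from being globally extremal. We settle both matters. For \emph{every} box we determine the least and the greatest mass over all $d$-quasi-copulas. Optimizing over the box then recovers the values in \cite[Theorems 1 and 2]{OVZ} and yields \emph{all} extremal boxes.

Several of our tools are borrowed. The staircase-shaped extremal functions on cubes come from \cite{OVZ}. Averaging over maximal chains is Lubell's device \cite{Lub}, and the related problem of the extreme Euler characteristic of a single simplicial complex was solved by Bj\"orner and Kalai \cite{BK}. The summation-by-parts proof that a greedy choice is optimal follows Edmonds \cite{Edm}. The extension from the vertices of a box is of McShane's type \cite{McS} and is familiar from improved Fr\'echet--Hoeffding bounds \cite{LP}. The main new step replaces symmetrization by an induction that removes one coordinate at a time using lattice operations.

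Section \ref{sec:main} contains the main results (Theorems \ref{thm:min}, \ref{thm:max} and \ref{thm:boxes}), and Section \ref{sec:num} evaluates them on some families of boxes. In Section \ref{sec:prep} we pass to functions on the vertices and construct such functions from transportation plans. Section \ref{sec:basic} proves the central inequality (Proposition \ref{prop:basic}). The three theorems are deduced in Sections \ref{sec:min}, \ref{sec:max} and \ref{sec:boxes}.

\section{Statements of the main theorems}\label{sec:main}

We first fix the notation and describe the greedy procedure. Theorems \ref{thm:min} and \ref{thm:max} then give the two ends of the range of the volume, and Theorem \ref{thm:boxes} lists the extremal boxes.

Let $d\ge2$, $[m]:=\{1,\dots,m\}$ and $y^+:=\max(y,0)$. Put $W(u):=(\sum_iu_i-d+1)^+$ and $M(u):=\min_iu_i$. A \emph{$d$-quasi-copula} is a function $Q:[0,1]^d\to[0,1]$ that is nondecreasing in each variable, is $1$-Lipschitz for the $\ell^1$-norm, and satisfies $W\le Q\le M$. Given the first two conditions, the third is equivalent to the usual boundary conditions.

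Let $\cB=\prod_{i=1}^d[a_i,b_i]\subseteq[0,1]^d$ with $a_i<b_i$. For $T\subseteq[d]$ let $v_T$ be the vertex whose $i$-th coordinate is $a_i$ if $i\in T$ and $b_i$ otherwise. The \emph{$Q$-volume} of $\cB$ is
\[
V_Q(\cB):=\sum_{T\subseteq[d]}(-1)^{|T|}Q(v_T).
\]
We always number the coordinates so that $a_1\ge a_2\ge\dots\ge a_d$, and we write
\[
h_i:=b_i-a_i,\qquad h:=\min_ih_i,\qquad t:=M(b_1,\dots,b_d),\qquad w:=W(b_1,\dots,b_d),
\]
\[
\alpha_1:=t,\qquad \alpha_m:=\min(a_m,t)\quad(2\le m\le d),\qquad \alpha_{d+1}:=0,\qquad e_m:=\alpha_m-\alpha_{m+1}\ge 0 .
\]

Fix a sign $\sigma\in\{-1,1\}$, and let $J_m:=\{j\in\{0,\dots,m-1\}:(-1)^j=\sigma\}$. A \emph{plan} is an array of numbers $x_{m,j}\ge0$, with rows $m\in[d]$ and columns $j\ge0$, such that $x_{m,j}=0$ for $j\notin J_m$ and
\[
s_m:=e_m-\sum_jx_{m,j}\ge0\quad\text{for all }m,\qquad \sum_mx_{m,j}\le h\quad\text{for all }j.
\]
We call $s_m$ the \emph{slack} of row $m$, and we call a column \emph{full} if its sum is $h$. The \emph{value} of the plan is
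\[
\val(x):=\sum_{m,j}\binom{m-1}{j}x_{m,j}.
\]
A plan of greatest value is \emph{optimal}.

\medskip\noindent\textbf{The greedy procedure.}
Order $J_m$ by decreasing $\binom{m-1}{j}$, with the larger $j$ first in case of a tie, and call this order $\prec_m$. Treat the rows in the order $m=d,d-1,\dots,1$. In row $m$, distribute the amount $e_m$ among the columns of $J_m$ in the order $\prec_m$, passing to the next column only when the current one is full. What remains when all of them are full is slack.

\medskip
Denote the resulting plan by $x^*$ and its slacks by $s_m^*$. Put
\[
A_\sigma:=\val(x^*),\qquad z_{m,j}:=\sum_{n\ge m}x^*_{n,j}.
\]
In subscripts we write $\pm$ for $\sigma=\pm1$.

\begin{theorem}\label{thm:min}
Let $\cB$ be any box, and run the greedy procedure with $\sigma=-1$. For $2\le i\le d$ define
\[
\zeta_i:=z_{i,1}-\varepsilon_i,\qquad
\varepsilon_i:=\begin{cases}\min\{z_{i,1},\ h-z_{i,i-1},\ s^*_{i-1}\},&\text{if $i\ge4$ is even},\\ 0,&\text{otherwise}.\end{cases}
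\]
Then the minimum of $V_Q(\cB)$ over all $d$-quasi-copulas $Q$ equals $-A_-+\rho$, where
\[
\rho:=\max\Big\{0,\ w-a_1,\ \max_{2\le i\le d}(w-b_i+\zeta_i)\Big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:max}
Let $\cB$ be any box. Then the maximum of $V_Q(\cB)$ over all $d$-quasi-copulas $Q$ equals $A_+$.
\end{theorem}

Since quasi-copulas form a convex set, the possible volumes of $\cB$ fill the interval $[-A_-+\rho,A_+]$.

\begin{example}
Let $\cB=[0.8,1]\times[0.7,0.8]\times[0.5,1]\times[0.25,1]\times[0.15,1]$. Then $h=0.1$, $t=w=0.8$ and $(e_5,\dots,e_1)=(0.15,0.1,0.25,0.2,0.1)$. For $\sigma=-1$ the nonzero entries are $x^*_{5,3}=0.1$ and $x^*_{5,1}=x^*_{4,1}=0.05$. Thus $A_-=0.75$ and $\rho=w-b_2+\zeta_2=0.1$. For $\sigma=1$ they are $x^*_{5,2}=0.1$, $x^*_{5,4}=0.05$ and $x^*_{4,0}=0.1$. The range of $V_Q(\cB)$ is $[-0.65,0.75]$.
\end{example}

\begin{example}
The term $\varepsilon_i$ cannot be omitted. For $\cB=[0.9,1]^3\times[0.1,0.5]$ we get $A_-=0.3$ and $z_{4,1}=\varepsilon_4=0.1$. Hence $\rho=0$ and the minimum is $-0.3$. Without $\varepsilon_4$ the formula would give $-0.2$.
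\end{example}

Call a box \emph{$\sigma$-extremal} if, together with some quasi-copula, it maximizes $\sigma V_Q(\cB)$ over all pairs $(Q,\cB)$. Let $\gamma_1\ge\dots\ge\gamma_N$ be the numbers $\binom{d-1}{j}$, $j\in J_d\setminus\{0\}$, listed with multiplicity. Put $S_0:=0$ and $S_i:=\gamma_1+\dots+\gamma_i$.

\begin{theorem}\label{thm:boxes}
The $\sigma$-extremal boxes are as follows.
\begin{enumerate}
\item Let $\sigma=1$ and $d\ge4$, or $\sigma=-1$ and $d\ge7$. Then $\omega_i:=(S_i+\sigma)/(i+1)$ has a unique maximizer $i_0\in\{0,\dots,N\}$. The extreme volume is $\sigma\omega_{i_0}$, and the only $\sigma$-extremal box is $\big[\frac{i_0}{i_0+1},1\big]^d$.
\item For $\sigma=-1$ and $d=2,\dots,6$, the only $\sigma$-extremal box is, respectively,
\[
[\tfrac13,\tfrac23]^2,\quad[\tfrac25,\tfrac45]^3,\quad[\tfrac37,\tfrac67]^4,\quad[\tfrac8{13},\tfrac{12}{13}]^5,\quad[\tfrac58,\tfrac{15}{16}]^6 .
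\]
\item For $\sigma=1$ the $\sigma$-extremal boxes are $[0,1]^2$ if $d=2$, and $[a,1]^3$ with $0\le a\le\frac12$ if $d=3$.
\end{enumerate}
\end{theorem}

\begin{remark}
The extreme values, and the fact that the cubes in (1) and (2) attain them, are known from \cite{OVZ} and its predecessors; for $d\le4$ see \cite{NQRU,DDU,UF}. The contribution of Theorem \ref{thm:boxes} is that the list is complete in every dimension.
\end{remark}

\section{Numerical aspects of Theorems \ref{thm:min} and \ref{thm:max}}\label{sec:num}

Here we specialize the two formulas. If all $a_i$ vanish, they give the interval $[w,t]$, that is, the Fr\'echet--Hoeffding bounds. For $d=3$ and $m_i:=\min(h,a_i)$ they give
\[
\max\{-m_2-m_3,\ w-a_1-m_2-m_3,\ w-b_2-m_3,\ w-b_3-m_2\}\le V_Q(\cB)\le h+m_3 .
\]
To treat cubes, define for $a,h\ge0$
\[
K_\sigma(a,h):=\max\Big\{\sum_{k=1}^N\gamma_k\mu_k:\ 0\le\mu_k\le h,\ \sum_k\mu_k\le a\Big\}
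=\sum_{k=1}^N\gamma_k\min\{h,(a-(k-1)h)^+\}.
\]

\begin{corollary}\label{cor:cube}
The possible volumes of $[a,a+h]^d$ fill the interval $[-H(a,h),\,h+K_+(a,h)]$, where
\[
H(a,h):=K_-(a,h)-\big((d-1)a+dh-d+1\big)^+ .
\]
\end{corollary}

\begin{proof}
Here $e_d=a$, $e_1=h$, and the other $e_m$ vanish. The columns $j\ge1$ contribute $K_\sigma(a,h)$, and for $\sigma=1$ column $0$ contributes $h$. Since $\zeta_i\le h$, we have $\rho=(w-a)^+$.
\end{proof}

Table \ref{tab} shows the ranges for a family of cubes and for a family of boxes with pairwise different sides.

\begin{table}[h]
\caption{The exact range of $V_Q(\cB)$ over all $d$-quasi-copulas.}\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
$\cB$&$d=3$&$d=4$&$d=5$&$d=6$&$d=7$&$d=8$\\\hline
$[\frac12,\frac34]^d$&$[-\frac12,\frac12]$&$[-1,1]$&$[-2,2]$&$[-\frac{15}4,4]$&$[-\frac{13}2,\frac{31}4]$&$[-14,\frac{57}4]$\\\hline
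$\prod_{i=1}^d[1-\frac{i}{d+1},1]$&$[-\frac14,\frac12]$&$[-\frac25,\frac45]$&$[-1,\frac76]$&$[-\frac{13}7,\frac{12}7]$&$[-3,\frac{13}4]$&$[-5,\frac{17}3]$\\\hline
\end{tabular}
\end{table}

\section{Towards the proofs of Theorems \ref{thm:min} and \ref{thm:max}}\label{sec:prep}

We describe the possible values of a quasi-copula at the vertices (Proposition \ref{prop:vertex}) and relax this description for use in the bounds (Proposition \ref{prop:rearr}). We then prepare the extremal examples (Propositions \ref{prop:plan} and \ref{prop:exchange}).

\subsection{Notation and preliminaries}
For a function $p$ on the subsets of $[d]$ put $V(p):=\sum_T(-1)^{|T|}p(T)$. We abbreviate $p(\{i\})$, $p(\{i,k\})$ and $T\cup\{i\}$ to $p(i)$, $p(i,k)$ and $T+i$. Pointwise maxima and minima are denoted by $\vee$ and $\wedge$. Fix $r$ with $h_r=h$. From $t\le b_i$ and $a_1\ge a_r=b_r-h$ we get
\begin{equation}\label{eq:easy}
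\sum_{n<i}e_n=t-\alpha_i\le h_i\quad(i\in[d]),\qquad t-h\le a_1 .
\end{equation}

\begin{proposition}\label{prop:vertex}
There is a quasi-copula $Q$ with $Q(v_T)=p(T)$ for all $T$ if and only if
\begin{equation}\label{eq:vertex}
p\ge0,\qquad w\le p(\emptyset)\le t,\qquad p(i)\le a_i,\qquad 0\le p(T)-p(T+i)\le h_i
\end{equation}
for all $i$ and $T$.
\end{proposition}

\begin{proof}
Necessity is clear. Conversely, \eqref{eq:vertex} implies $W(v_T)\le p(T)\le M(v_T)$. Define
\[
Q(u):=W(u)\vee\max_{T}\Big(p(T)-\sum_i\big((v_T)_i-u_i\big)^+\Big).
\]
This function is nondecreasing and $1$-Lipschitz. It lies between $W$ and $M$, because $p(T)\le(v_T)_i$ for all $i$. At $u=v_S$ the term indexed by $T$ equals $p(T)-\sum_{i\in S\setminus T}h_i\le p(T\cup S)\le p(S)$, with equality for $T=S$. Hence $Q(v_S)=p(S)$.
\end{proof}

\subsection{Moving the shortest side to the first coordinate}
Write $\Delta g(T):=g(T)-g(T+1)$. We call a set function $g$ \emph{regular} if it is nonincreasing and $\Delta g\le h$. Regular functions include the constants and are closed under $\vee$ and $\wedge$. A regular function $p$ on the subsets of $[d]$ is \emph{admissible} if $0\le p\le t$ and $p(i)\le\alpha_i$ for all $i\ge2$.

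\begin{proposition}\label{prop:rearr}
For every quasi-copula $Q$ there is an admissible $p$ with $V(p)=V_Q(\cB)$ and
\begin{equation}\label{eq:extra}
p(\emptyset)\ge w,\qquad p(1)\le a_1,\qquad p(1)\le\max\{\alpha_i,\ p(1,i)+h_i\}\quad(2\le i\le d).
\end{equation}
\end{proposition}

\begin{proof}
Let $q(T):=Q(v_T)$. If $r=1$, take $p=q$. Otherwise, for $T\subseteq[d]\setminus\{1,r\}$ put
\[
p(T+1):=q(T+1)\vee q(T+r),\qquad p(T+r):=q(T+1)\wedge q(T+r),
\]
and let $p=q$ on all other sets. Then $p$ is nonincreasing, $0\le p\le t$, $p(\emptyset)\ge w$ and $V(p)=V(q)$. For $T$ as above,
\[
\Delta p(T)\le q(T)-q(T+r)\le h,\qquad \Delta p(T+r)\le q(T+1)-q(T+1+r)\le h .
\]
Also $p(r)\le q(r)\le\alpha_r$ and $p(1)\le\max(a_1,a_r)=a_1$. For $i\notin\{1,r\}$ the inequality $p(1)\le p(1,i)+h_i$ is inherited from $q$. For $i=r$ use $q(r)\le\alpha_r$ and $q(1)\le p(1,r)+h_r$.
\end{proof}

\subsection{From plans to functions}

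\begin{proposition}\label{prop:plan}
Let $x$ be a plan with slacks $s_m$, and let $0\le s'_m\le s_m$. Then
\begin{equation}\label{eq:p}
p(T):=\sum_{m\in[d]:\ T\subseteq[m]}\Big(s'_m+\sum_{j\ge|T|}x_{m,j}\Big)
\end{equation}
is admissible, and $\sigma V(p)=\val(x)$.
\end{proposition}

\begin{proof}
The function is nonnegative and nonincreasing, with $p(\emptyset)\le t$ and $p(i)\le\sum_{m\ge i}e_m=\alpha_i$. For $i\notin T$ and $\ell=|T|$ we have
\begin{equation}\label{eq:diff}
p(T)-p(T+i)=\sum_{m\ge i,\ T\subseteq[m]}x_{m,\ell}+\sum_{n<i,\ T\subseteq[n]}\Big(s'_n+\sum_{j\ge\ell}x_{n,j}\Big).
\end{equation}
For $i=1$ this is at most $h$. The formula for $V(p)$ follows from $\sum_{k\le j}(-1)^k\binom mk=(-1)^j\binom{m-1}j$, which for $j=m$ also shows that the terms $s'_m$ contribute nothing.
\end{proof}

The function \eqref{eq:p} may violate the Lipschitz condition in the other directions. We control this by the choice of the plan. Put $\xi_i(x):=\sum_{m\ge i}x_{m,1}$, which is zero when $\sigma=1$.

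\begin{proposition}\label{prop:exchange}
For every optimal plan $x^0$ there is an optimal plan $x$ such that, for all $i\ge 2$, we have $\xi_i(x)\le\xi_i(x^0)$ and the following hold.
\begin{enumerate}
\item If $\xi_i(x)=0$, then every function \eqref{eq:p} built from $x$ satisfies $p(T)-p(T+i)\le h_i$ for all $T$.
\item If $\xi_i(x)>0$, then $x_{n,j}=0$ whenever $n<i$ and $j>1$.
\end{enumerate}
\end{proposition}

\begin{proof}
The optimal plans with $\xi_i(x)\le\xi_i(x^0)$ for all $i\ge2$ form a nonempty compact set. Choose $x$ in it to minimize $\Psi(x):=\sum_{m,j} m(d-j)x_{m,j}$.

\medskip\noindent\textbf{Claim.} If $n<m$, $k<j$ and $j+k\le n+1$, then $x_{m,k}x_{n,j}=0$.

\smallskip\noindent\textit{Proof of the Claim.}
Otherwise move a small amount $\delta$ from $(m,k)$ to $(m,j)$, and the same amount from $(n,j)$ to $(n,k)$. The result is a plan, since $k<j<n<m$. Its value differs from $\val(x)$ by
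\[
\delta\sum_{\nu=n-1}^{m-2}\Big[\binom{\nu}{j-1}-\binom{\nu}{k-1}\Big],
\]
which is nonnegative because $(j-1)+(k-1)\le\nu$. No $\xi_i$ increases, while $\Psi$ drops by $\delta(m-n)(j-k)$. This is a contradiction.\hfill$\blacksquare$

\medskip
The Claim with $k=1$ gives (2). To prove (1), let $i\notin T$, $\ell=|T|$ and
\[
R:=\sum_{n<i,\ T\subseteq[n]}\Big(s'_n+\sum_{j>\ell}x_{n,j}\Big).
\]
The difference \eqref{eq:diff} is at most $h+R$. If the first sum in \eqref{eq:diff} vanishes, the difference is at most $h_i$ by \eqref{eq:easy}. So assume that both this sum and $R$ are positive.

Let $k\le\ell$ be the smallest column with $x_{m,k}>0$ for some $m\ge i$. By assumption $k\ne1$. Since $R>0$, there is a row $n$ with $\ell\le n<i$ such that $s_n>0$ or $x_{n,j}>0$ for some $j>\ell$.

Suppose that $k=0$. The Claim excludes $x_{n,j}>0$, so $s_n>0$. Moving a small amount from $(m,0)$ to $(n,0)$ then preserves the value and lowers $\Psi$, which is impossible.

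Hence $k\ge2$ and $k-2\in J_n$. Suppose that column $k-2$ is not full. Optimality forces $s_n=0$, so $x_{n,j}>0$, and it also forces $\binom{n-1}{j}\ge\binom{n-1}{k-2}$. Thus $j+k-2\le n-1$, contrary to the Claim.

So column $k-2$ is full. By the choice of $k$ its mass comes from rows with index less than $i$, and none of this mass is counted in $R$. Therefore $h+R\le\sum_{n<i}e_n\le h_i$.
\end{proof}

\section{The basic inequality}\label{sec:basic}

The following proposition underlies the bounds in both Theorem \ref{thm:min} and Theorem \ref{thm:max}. Define $P_{d+1}:=0$ and, for $m\in[d]$,
\[
P_m(T):=\alpha_m-\sum_{j<|T|}z_{m,j},\qquad
\Lambda_m(g):=\sigma\sum_{T\subseteq[m]}(-1)^{|T|}g(T)=\sum_{T\subseteq\{2,\dots,m\}}\sigma(-1)^{|T|}\Delta g(T).
\]
Each $P_m$ is regular. We have $P_{m+1}\le P_m\le\alpha_m$, since $P_m(T)-P_{m+1}(T)=e_m-\sum_{j<|T|}x^*_{m,j}$. Put
\[
U_1:=z_{1,0},\qquad U_m:=\sum_{j\in J_m}\binom{m-2}{j-1}z_{m,j}\quad(m\ge2).
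\]
The identity $\sum_{m=2}^n\binom{m-2}{j-1}=\binom{n-1}{j}$ for $j\ge1$ shows that $U_1+\dots+U_d=A_\sigma$.

\begin{proposition}\label{prop:basic}
For every admissible $p$ and every $i\in[d]$,
\begin{equation}\label{eq:basic}
\sigma V(p)\le\Lambda_i(p\vee P_i)+\sum_{m>i}U_m .
\end{equation}
Moreover, $\sigma V(p)\le A_\sigma$, and the plan $x^*$ is optimal.
\end{proposition}

\begin{proof}
Fix $m\in[d]$. For $j<j'$ in $J_m$ we have
\begin{equation}\label{eq:order}
j'\prec_mj\iff j+j'\le m-1 .
\end{equation}
Thus $\prec_m$ orders $J_m$ by distance from $\frac m2-\frac14$, and its initial segments consist of consecutive elements of $J_m$. Let $(c_j)_{j=0}^{m-1}$ be either the sequence $\binom{m-1}{j}$ or, if $m\ge2$, the sequence $\binom{m-2}{j-1}$. Both are nonnegative and unimodal. By \eqref{eq:order}, both are nonincreasing along $\prec_m$.

\medskip\noindent\textbf{Claim 1.} Let $\mu_j\in[0,h]$, $j\in J_m$, satisfy
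\begin{equation}\label{eq:mu}
\sum_{j\le k}\mu_j\le e_m+\sum_{j\le k}z_{m+1,j}\qquad\text{for all }k\in J_m.
\end{equation}
Then $\sum_{j\in J_m}c_j\mu_j\le\sum_{j\in J_m}c_jz_{m,j}$.

\smallskip\noindent\textit{Proof of Claim 1.}
By summation by parts along $\prec_m$, it suffices to show $\sum_{j\in I}\mu_j\le\sum_{j\in I}z_{m,j}$ for every initial segment $I$. This is clear if $z_{m,j}=h$ throughout $I$.

Otherwise pick $j'\in I$ with $z_{m,j'}<h$. Then row $m$ of $x^*$ has placed the whole amount $e_m$ in $I$. If $j\in J_m$ and $j<\min I$, then $j'\prec_mj$, and \eqref{eq:order} gives $j'\prec_nj$ for all $n\ge m$. Column $j'$ was not full during any of these steps, so $z_{m,j}=0$. Hence for $k=\max I$ the right side of \eqref{eq:mu} equals $\sum_{j\in I}z_{m,j}$.\hfill$\blacksquare$

\medskip\noindent\textbf{Claim 2.} Let $g$ be regular with $P_{m+1}\le g\le\alpha_m$. Let $T_0\subset\dots\subset T_{m-1}$ be subsets of $\{2,\dots,m\}$ with $|T_j|=j$. Then
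\[
\sum_{j=0}^{m-1}\sigma(-1)^jc_j\Delta g(T_j)\le\sum_{j\in J_m}c_jz_{m,j}.
\]

\smallskip\noindent\textit{Proof of Claim 2.}
For real $y$ let $E(y):=\{j:g(T_j+1)<y\le g(T_j)\}$. Both bounds are nonincreasing in $j$, so $E(y)$ is an interval of integers. The left side of the claim equals
\[
\int\sum_{j\in E(y)}\sigma(-1)^jc_j\,dy .
\]
If $E(y)\cap J_m$ is empty, the integrand is at most $0$. Otherwise let $j(y)$ be the least maximizer of $c_j$ on this set. Pair every other $j\in E(y)\cap J_m$ with the adjacent integer in the direction of $j(y)$. These partners are distinct, lie in $E(y)$ and carry a negative sign. By unimodality the partner of $j$ has weight at least $c_j$. So the integrand is at most $c_{j(y)}$.

Let $\mu_j$ be the measure of $\{y:j(y)=j\}$. This set lies in $(g(T_j+1),g(T_j)]$. Hence $\mu_j\le h$ and
\[
\sum_{j\le k}\mu_j\le g(T_0)-g(T_k+1)\le\alpha_m-P_{m+1}(T_k+1),
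\]
which is \eqref{eq:mu}. Now apply Claim 1.\hfill$\blacksquare$

\medskip
We average Claim 2 in two ways: over all chains, with $c_j=\binom{m-1}{j}$, and over the chains with $T_1=\{m\}$, with $c_j=\binom{m-2}{j-1}$. For every $g$ as in Claim 2 this gives
\begin{align}
\Lambda_m(g)&\le\sum_{j\in J_m}\binom{m-1}{j}z_{m,j}=\Lambda_m(P_m),\label{eq:av1}\\
\Lambda_m(g)-\Lambda_{m-1}(g)&\le U_m\qquad(m\ge2).\label{eq:av2}
\end{align}

Let $p$ be admissible and put $f:=p\vee P_{m+1}$. Then $f\vee P_m=p\vee P_m$, and \eqref{eq:av1} applies to $f\wedge P_m$. Since $f+P_m=(f\vee P_m)+(f\wedge P_m)$ and $\Lambda_m$ is linear,
\begin{equation}\label{eq:step1}
\Lambda_m(p\vee P_{m+1})\le\Lambda_m(p\vee P_m).
\end{equation}
The left side of \eqref{eq:av2} involves only sets containing $m$, and on these sets $p\vee P_m\le\alpha_m$. Applying \eqref{eq:av2} to $(p\vee P_m)\wedge\alpha_m$ therefore gives
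\begin{equation}\label{eq:step2}
\Lambda_m(p\vee P_m)\le\Lambda_{m-1}(p\vee P_m)+U_m\qquad(m\ge2).
\end{equation}
Starting from $\sigma V(p)=\Lambda_d(p\vee P_{d+1})$ and alternating \eqref{eq:step1} with \eqref{eq:step2}, we obtain \eqref{eq:basic}.

As $p\vee P_1\le t=\alpha_1$, inequality \eqref{eq:av1} gives $\Lambda_1(p\vee P_1)\le U_1$. Hence $\sigma V(p)\le A_\sigma$. By Proposition \ref{prop:plan}, no plan has a value above $A_\sigma$.
\end{proof}

\section{Final step in the proof of Theorem \ref{thm:min}}\label{sec:min}

Throughout this section $\sigma=-1$. We first prove the lower bound and then attain it.

\subsection{The lower bound}
Given $Q$, take $p$ from Proposition \ref{prop:rearr}. By Proposition \ref{prop:basic}, $V(p)\ge-A_-$. Raising the single value $p(1)$ to $p(\emptyset)$ preserves admissibility and lowers $V$ by $p(\emptyset)-p(1)\ge w-a_1$. Hence also $V(p)\ge-A_-+w-a_1$.

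It remains to show $V(p)\ge-A_-+w-b_i+\zeta_i$ for $i\ge2$. Since $w\le b_i$, we may assume $\zeta_i>0$. Put $g:=p\vee P_i$. By \eqref{eq:basic} it suffices to prove
\begin{equation}\label{eq:goal}
\Lambda_i(g)=\sum_{T\subseteq\{2,\dots,i\}}(-1)^{|T|+1}\Delta g(T)\le\sum_{m\le i}U_m+b_i-w-z_{i,1}+\varepsilon_i .
\end{equation}

As $z_{i,1}>0$, \eqref{eq:order} shows that $z_{i,j}=h$ for all odd $j$ with $3\le j\le i-2$. So the rows $k<i$ of $x^*$ use only column $1$. It follows that $z_{k,1}=\min\{h,\ z_{i,1}+\alpha_k-\alpha_i\}$ for $2\le k\le i$, and that
\begin{equation}\label{eq:U}
\sum_{m\le i}U_m=\sum_{k=2}^iz_{k,1}+\sum_{j\ge3}\binom{i-1}{j}z_{i,j}.
\end{equation}
The function $P_i$ equals $\alpha_i$ on singletons and $\alpha_i-z_{i,1}$ on pairs. We estimate the terms of $\Lambda_i(g)$ as follows.
\begin{itemize}
\item We have $g(1,i)\ge\alpha_i-h$, so \eqref{eq:extra} gives $g(1)\le g(1,i)+h_i$. Hence
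\[
\Delta g(i)-\Delta g(\emptyset)=g(i)+\big(g(1)-g(1,i)\big)-g(\emptyset)\le a_i+h_i-w=b_i-w.
\]
\item For $2\le k<i$ we have $\Delta g(k)\le\min\{h,\ \alpha_k-\alpha_i+z_{i,1}\}=z_{k,1}$.
\item Any other term is at most $h$ if $|T|$ is odd, and at most $0$ if $|T|$ is even.
\end{itemize}

\noindent\textbf{Case 1:} $i=2$ or $i$ is odd. Adding these estimates and using \eqref{eq:U} gives \eqref{eq:goal}.

\medskip\noindent\textbf{Case 2:} $i\ge4$ is even. Now column $i-1$ need not be full, and the same estimates give \eqref{eq:goal} with $h-z_{i,i-1}$ in place of $\varepsilon_i$. For a second bound, choose a chain
\[
\{i-1\}=T_1\subset T_2\subset\dots\subset T_{i-1}=\{2,\dots,i\},\qquad|T_j|=j,
\]
and put $Z:=z_{i-1,1}+\sum_{3\le j<i}z_{i,j}$. The estimates above for the members of this chain add up to $Z+h-z_{i,i-1}$.

Write their alternating sum as an integral, as in Claim 2. An alternating sum of ones over an interval of integers is at most $1$. Hence
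\[
\sum_{j=1}^{i-1}(-1)^{j+1}\Delta g(T_j)\le g(T_1)-g([i])\le\alpha_{i-1}-P_i([i])=e_{i-1}+\sum_{j<i}z_{i,j}=Z+s^*_{i-1}.
\]
So \eqref{eq:goal} also holds with $s^*_{i-1}$ in place of $\varepsilon_i$. Since $\zeta_i>0$, we have $\varepsilon_i=\min\{h-z_{i,i-1},s^*_{i-1}\}$, and \eqref{eq:goal} follows.

\subsection{A realization}
We first find an optimal plan $x^0$ with $\xi_i(x^0)=\zeta_i$ for all $i\ge2$. If all $\varepsilon_i$ vanish, take $x^0=x^*$.

If $\varepsilon_i>0$, then $z_{i,i-1}<h$, so by \eqref{eq:order} no row $m>i$ of $x^*$ uses column $1$. Thus $i$ is the largest index of a row using this column. In particular there is only one such $i$, and $x^*_{i,1}=z_{i,1}$. Move the amount $\varepsilon_i$ from $(i,1)$ to $(i,i-1)$, and add $\varepsilon_i$ at $(i-1,1)$. By the definition of $\varepsilon_i$ the result $x^0$ is a plan. It has the required sums $\xi_k$, and the value has changed by $\varepsilon_i(-(i-1)+1+(i-2))=0$.

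Apply Proposition \ref{prop:exchange} to $x^0$ to obtain an optimal plan $x$. Write
\[
\xi_i:=\xi_i(x)\le\zeta_i,\qquad \theta:=\min\Big\{a_1,\ \min_{i\ge2}(b_i-\xi_i)\Big\},\qquad \tau:=\sum_{m,j}x_{m,j}.
\]
By \eqref{eq:easy}, $t-h\le\theta\le t$.

We check that $\tau\le\theta$. Row $1$ is empty, so $\tau\le\alpha_2\le a_1$. If $\xi_i=0$, then $\tau\le t\le b_i-\xi_i$. If $\xi_i>0$, then Proposition \ref{prop:exchange}(2) gives $\tau\le\alpha_i+h-\xi_i\le b_i-\xi_i$.

If row $n$ of $x$ is nonzero, then no row $m>n$ has slack, since moving mass from $(n,j)$ to $(m,j)$ would increase the value. Therefore $\sum_jx_{m,j}$ is the length of $[\alpha_{m+1},\alpha_m]\cap[0,\tau]$. As $\tau\le\theta$, we can choose $s'_m\in[0,s_m]$ so that $s'_m+\sum_jx_{m,j}$ is the length of $[\alpha_{m+1},\alpha_m]\cap[0,\theta]$. The function \eqref{eq:p} then satisfies
\[
V(p)=-A_-,\qquad p(\emptyset)=\theta,\qquad p(i)=\min(\alpha_i,\theta)\le a_i\quad(i\in[d]).
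\]

Next we show $p(T)-p(T+i)\le h_i$. For $i=1$ this is regularity, and for $\xi_i=0$ it is Proposition \ref{prop:exchange}(1). Let $i\ge2$ and $\xi_i>0$, so that the rows $n<i$ use only column $1$. Then
\begin{equation}\label{eq:lip}
\xi_i+\sum_{n<i}(x_{n,1}+s'_n)=\xi_i+(\theta-\alpha_i)^+\le h_i,
\end{equation}
because $\xi_i\le h$, and $\theta>\alpha_i$ implies $\alpha_i=a_i$. For $|T|\le1$ the difference \eqref{eq:diff} is at most the left side of \eqref{eq:lip}. For $|T|\ge2$ it is at most $h+\sum_{2\le n<i}s'_n$, and we are done if the last sum is zero. If it is positive, column $1$ is full by optimality. Then $h=\xi_i+\sum_{n<i}x_{n,1}$, and \eqref{eq:lip} applies again.

Finally, raise $p(\emptyset)$ to $\max(\theta,w)\le t$. By \eqref{eq:easy} and $\theta\ge t-h$, we still have $p(\emptyset)-p(i)\le h_i$. All of \eqref{eq:vertex} now holds. Proposition \ref{prop:vertex} gives a quasi-copula with
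\[
V_Q(\cB)=-A_-+(w-\theta)^+\le-A_-+\rho .
\]
Together with the lower bound, this proves Theorem \ref{thm:min}.\qed

\section{Final step in the proof of Theorem \ref{thm:max}}\label{sec:max}

Let $\sigma=1$. Propositions \ref{prop:rearr} and \ref{prop:basic} give $V_Q(\cB)\le A_+$ for every $Q$.

For the converse take an optimal plan $x$ from Proposition \ref{prop:exchange}, and define $p$ by \eqref{eq:p} with $s'_m=s_m$. Then $p$ is admissible, $V(p)=A_+$ and $p(\emptyset)=t\ge w$. All $\xi_i(x)$ vanish, so $p(T)-p(T+i)\le h_i$ for all $i$ and $T$.

Only $p(1)\le a_1$ remains to be checked. If column $0$ is full, then $p(1)=t-h\le a_1$. Otherwise optimality forces $x_{1,0}=e_1$, and $p(1)\le t-e_1=\alpha_2\le a_1$. By Proposition \ref{prop:vertex}, $p$ extends to a quasi-copula. This proves Theorem \ref{thm:max}.\qed

\section{Extremal boxes: proof of Theorem \ref{thm:boxes}}\label{sec:boxes}

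We first rule out ties among the cubes $[1-h,1]^d$ by a divisibility argument. We then compare an arbitrary box with a cube.

\subsection{There are no ties}
For $0<h\le1$ put $F_\sigma(h):=\sigma h+K_\sigma(1-h,h)$. By Corollary \ref{cor:cube} this is the maximum of $\sigma V_Q([1-h,1]^d)$. The function $F_\sigma$ is concave, and $F_\sigma(\frac1{i+1})=\omega_i$ for $0\le i\le N$. Its slope on $(0,\frac1{N+1}]$ is $\sigma+S_N$. For $0\le i<N$ its slope on $[\frac1{i+2},\frac1{i+1}]$ is $\sigma-D_i$, where
\[
D_i:=(i+1)\gamma_{i+1}-S_i .
\]

\begin{proposition}\label{prop:ties}
In the cases of Theorem \ref{thm:boxes}(1), no $D_i$ equals $\pm1$. Consequently $F_\sigma$ has a unique maximizer, which is of the form $1/(i_0+1)$ with $0\le i_0\le N$.
\end{proposition}

\begin{proof}
Let $n=d-1$, let $q$ be the largest prime not exceeding $n$, and put $\kappa:=n-q$. Suppose first that
\begin{equation}\label{eq:gap}
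2\binom n\kappa+1<\gamma_1 .
\end{equation}
We have $D_i\le2\gamma_{i+1}-\gamma_1$. So $D_i=\pm1$ would imply $\gamma_{i+1}>\binom n\kappa$. Each of $\gamma_1,\dots,\gamma_{i+1}$ would then be of the form $\binom nj$ with $n-q<j<q$, and hence divisible by $q$. Thus $q$ would divide $D_i$, a contradiction.

For $n\ge11$ we have $\kappa\le n/5$. For $n<30$ this is seen by inspection. For $n\ge30$ we use Nagura's theorem \cite{Nag}, which gives a prime strictly between $y$ and $6y/5$ for every integer $y\ge25$, with $y=\lfloor5n/6\rfloor$. It follows that
\[
\gamma_1\ge\binom{n}{\lfloor n/2\rfloor-1}\ge\binom n{\kappa+1}=\frac{n-\kappa}{\kappa+1}\binom n\kappa\ge\frac{11}4\binom n\kappa .
\]
As $\gamma_1\ge11$, this yields \eqref{eq:gap}.

For $n=5,\dots,10$ the left side of \eqref{eq:gap} equals $3,13,3,17,73,241$. So \eqref{eq:gap} holds in all remaining cases except $\sigma=1$ and $n\in\{3,4,10\}$. In these three cases the sequences $(D_i)$ are $(3)$, $(6,-4)$ and $(210,210,-285,-285,-505)$.

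Since also $\sigma+S_N>0$, no slope of $F_\sigma$ vanishes.
\end{proof}

\subsection{Positive volume}
In any plan, column $0$ contributes at most $h$. The other columns receive a total of at most $\alpha_2\le1-h$. Since $\binom{m-1}j\le\binom{d-1}j$, we get $A_+\le F_+(h)$.

If $\cB$ is extremal, equality holds and $h$ maximizes $F_+$. Then $h\ge\frac1{N+1}$, so equality requires the columns $j\ge2$ to receive exactly $1-h$. All of this comes from row $d$, because $\binom{m-1}j<\binom{d-1}j$ for $1\le j<m<d$. Hence $a_d\ge e_d\ge1-h$, which forces $\cB=[1-h,1]^d$.

For $d\ge4$, Proposition \ref{prop:ties} determines $h$. For $d=2$ we have $F_+(h)=h$, and for $d=3$ we have $F_+(h)=\min(2h,1)$. This proves all assertions for $\sigma=1$.

\subsection{Negative volume}
Given $\cB$, put
\[
a:=\frac{a_2+\dots+a_d}{d-1}\le1-h,\qquad \mu_j:=\sum_m\frac{m-1}{d-1}\,x^*_{m,j}\le h .
\]
Since $\sum_m(m-1)e_m=\alpha_2+\dots+\alpha_d$, we have $\sum_j\mu_j\le a$. Moreover $\binom{m-1}j\le\frac{m-1}{d-1}\binom{d-1}j$ for $j\ge1$. Therefore
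\begin{equation}\label{eq:cmp}
A_-\le\sum_j\binom{d-1}j\mu_j\le K_-(a,h),\qquad \rho\ge(w-a_1)^+\ge\big((d-1)a+dh-d+1\big)^+ .
\end{equation}
So $A_--\rho\le H(a,h)$. Note that $H(a,0)=0$. By Corollary \ref{cor:cube}, if $\cB$ is extremal, then $(a,h)$ maximizes $H$ on the triangle $a,h\ge0$, $a+h\le1$, and equality holds throughout \eqref{eq:cmp}.

The line $(d-1)a+dh=d-1$ and the rays $a=ih$, $0\le i\le N$, cut the triangle into polygons on which $H$ is affine. At the vertices $(0,0)$ and $(1,0)$ we have $H=0$. The remaining vertices are the points where a ray meets this line or the line $a+h=1$. On the $i$-th ray the values of $H$ at these two points are, respectively,
\[
\lambda_i:=\frac{(d-1)S_i}{(d-1)i+d}\qquad\text{and}\qquad\omega_i .
\]
If only one vertex attains the largest value, it is the only maximizer of $H$.

\medskip\noindent\textbf{Case 1:} $d\ge7$. Here $\gamma_1\ge\binom{d-1}3>2d-1$, so $\omega_1>d-1$. If $\lambda_i>d-1$, then $H(ih,h)$ has slope $S_i-(d-1)i-d>0$ between the two vertices, so $\lambda_i<\omega_i$. Hence no $\lambda_i$ is maximal. By Proposition \ref{prop:ties} the only maximizer is $h=\frac1{i_0+1}$, $a=1-h$. All $a_i$ are at most $1-h$, and $a_1\ge a$, so they all equal $1-h$. Thus $\cB=[1-h,1]^d$.

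\medskip\noindent\textbf{Case 2:} $d\le6$. We have $\lambda_0=0$ and $\omega_0=-1$. The other values are as follows.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c|c}
d&(\gamma_i)&(\lambda_i)&(\omega_i)&\text{maximizer }(a,h)\\\hline
2&1&\frac13&0&(\frac13,\frac13)\\
3&2&\frac45&\frac12&(\frac25,\frac25)\\
4&3,1&\frac97,\frac65&1,1&(\frac37,\frac37)\\
5&4,4&\frac{16}9,\frac{32}{13}&\frac32,\frac73&(\frac8{13},\frac4{13})\\
6&10,5,1&\frac{50}{11},\frac{75}{16},\frac{80}{21}&\frac92,\frac{14}3,\frac{15}4&(\frac58,\frac5{16})
\end{array}
\]
In each dimension the maximizer is unique and satisfies $(d-1)a+dh=d-1$. Equality in \eqref{eq:cmp} forces $\rho=0$. It also forces $\mu_j=h$, and hence $x^*_{d,j}=h$, in the $a/h$ columns of largest weight. These are column $1$ for $d\le4$, and columns $1$ and $3$ for $d=5,6$.

Thus $a_d\ge e_d\ge a$, which gives $a_2=\dots=a_d=a$. Also $\zeta_2=h$, so $\rho=0$ gives $w\le b_2-h$. Consequently
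\[
\sum_{k\ne2}b_k\le d-1-h=(d-1)(a+h).
\]
Since $b_k\ge a_k+h\ge a+h$ for all $k$, it follows that $[a_k,b_k]=[a,a+h]$ for $k\ne2$. Finally $b_2-h=w\le a_1=a$, so $\cB=[a,a+h]^d$. This completes the proof of Theorem \ref{thm:boxes}.\qed

\section{Concluding remarks and future research}

We have found the exact range of the volume of every box over all $d$-quasi-copulas, and all boxes of globally extreme volume. The formulas show that the maximum depends only on the lower vertex, the shortest side and $M(b_1,\dots,b_d)$. The remaining data of the box enter only the correction $\rho$ to the minimum, and $0\le\rho\le h$ by \eqref{eq:easy}.

It would be natural to seek the range for a prescribed box within the $k$-increasing quasi-copulas, $2\le k<d$. Our induction does not apply to them, because step \eqref{eq:step1} needs a class that is closed under pointwise maxima and minima. Another question is the extreme total mass of a prescribed union of boxes.

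\end{document}
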